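\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PH}{\mathscr{P}\hskip-0.1cm\mathscr{H}}
\newcommand{\Equi}{{\mathcal S}{\mathcal E}}
\newcommand{\VEP}{{\rm VEP}}
\newcommand{\MPVEC}{{\rm MPVEC}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\len}{\operatorname{len}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ball}[2]{{\rm B}(#1;#2)}
\newcommand{\dist}[2]{{\rm dist}(#1;#2)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Bder}[2]{{\rm D}_B#1(#2)}

\title[Strong vector equilibria and the Lyusternik--Graves theorem]
{Tangents to strong vector equilibria and the exact range of the Lyusternik--Graves theorem for Bouligand derivatives}
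\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Strong vector equilibrium, contingent cone, Bouligand derivative, metric regularity, Lyusternik--Graves theorem, dimension-raising mapping}
\subjclass[2020]{49J53, 49J52, 90C33, 54C10}

\begin{document}

\begin{abstract}
A surjective Fr\'echet derivative at one point determines the tangent cone to the zero set of a continuous mapping. This paper decides when a metrically regular Bouligand derivative does the same. For strong vector equilibrium problems it does so in codimension at most two, with no error bound on the problem itself, and it can fail in every higher codimension. For continuous mappings from $\R^n$ to $\R^m$ all dimensions are settled: Lyusternik's tangent formula holds if and only if $m\le2$ or $n\le3$, and Graves' covering property holds if and only if $m\le3$ or $n\le3$. The exact ranges for piecewise linear derivatives are also found. The proof includes the construction of a continuous, metrically regular mapping of the three-dimensional cube onto a cube of any dimension. Optimality conditions for programs with equilibrium constraints follow.
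\end{abstract}

\maketitle

\section{Introduction}

Let $K\subseteq\R^n$ be nonempty and closed, let $C\subset\R^m$ be a closed, convex, pointed cone, and let $f:\R^n\times\R^n\to\R^m$. These data define the strong vector equilibrium problem
$$
 \hbox{find $x\in K$ with } f(x,z)\in C\ \hbox{ for all } z\in K, \leqno(\VEP)
$$
whose solution set is written $\Equi$. Uderzo \cite{Uder23} proposed to compute the contingent cone to $\Equi$ at a solution $\bar x$ by solving a homogeneous problem built from the Bouligand derivatives of $f$. He obtained an outer and an inner estimate. The inner one, on which necessary optimality conditions rest, assumes an error bound for $(\VEP)$, that is, an estimate of the distance to the unknown set $\Equi$.

The classical model needs no such assumption. In the theorems of Lyusternik and Graves regularity is required of the derivative only (see \cite{DmMiOs80,Ioff15}). In finite dimensions it is even enough that the mapping be continuous and have a surjective Fr\'echet derivative at the single point $\bar x$ (see \cite{CiFaKr19,Halk74}). For a Bouligand derivative, the natural substitute for surjectivity is metric regularity. Does it suffice?

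The available positive results need more. One may assume that the remainder has a small Lipschitz constant \cite{DmMiOs80,Robi91}, impose qualification conditions on quasidifferentials \cite{DemRub95,Dolg20}, or require acyclic localized fibres of the approximating mapping \cite[Theorem 4.1]{Roub26}. Square piecewise smooth systems can be treated by degree theory \cite{PanRal96,Scho12}, and a single equation by the intermediate value theorem.

It turns out that the answer depends on the dimensions. For $(\VEP)$, regularity of the linearized problem gives an exact formula for the contingent cone whenever the problem contains at most two equations, in a sense made precise below (Theorem \ref{thm:exact}). The number of inequalities is immaterial. With three equations the formula fails, even for piecewise quadratic data. For a continuous $g:\R^n\to\R^m$ with a metrically regular Bouligand derivative at a point, the main result (Theorem \ref{thm:main}) gives the following exact ranges of validity.

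\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & arbitrary derivative & piecewise linear derivative\\ \hline
Lyusternik's formula & $m\le2$ or $n\le3$ & $m\le2$ or $n\le m+1$\\
Graves' covering property & $m\le3$ or $n\le3$ & $m\le3$ or $n\le m$
\end{tabular}
\end{center}

The first column asserts in particular that counterexamples exist with $n<m$. They come from a result of independent interest: there is a continuous, metrically regular mapping of $[0,1]^3$ onto $[0,1]^d$ for every $d$ (Theorem \ref{thm:raise}). Open mappings that raise dimension were constructed by Keldysh \cite{Keld57}, Wilson \cite{Wils73} and Walsh \cite{Wals75}. What is needed here is openness at a uniform linear rate, and the construction below does not use theirs.

Section \ref{Sect:2} collects the tools. Section \ref{Sect:3} proves the tangent formula for $(\VEP)$. Section \ref{Sect:4} contains the two constructions and the classification, and Section \ref{Sect:5} draws the consequences for optimization.

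As to notation, $I=[0,1]$, the $e_i$ are the coordinate vectors, and $\ball{x}{r}$ is a closed ball. On $\R^n$ the norm $\|\cdot\|$ is Euclidean, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and maximum norms. The continuous positively homogeneous mappings from $\R^n$ to a Banach space $E$ form the space $\PH(\R^n,E)$. Such a mapping is piecewise linear if it is linear on each cone of a finite polyhedral fan covering $\R^n$.

\section{Preliminaries}\label{Sect:2}

\subsection{Approximation of sets and mappings}

The contingent cone $\Tang{\bar x}{A}$ consists of all limits of sequences $(x_j-\bar x)/t_j$ with $x_j\in A$ and $t_j\downarrow0$. If $A$ is convex and $\bar x\in A$, the sets $t^{-1}(A-\bar x)$ increase as $t\downarrow0$, and $\Tang{\bar x}{A}$ is the closure of their union.

A mapping $g$ from a neighbourhood of $\bar x\in\R^n$ into $E$ is $B$-differentiable at $\bar x$, with derivative $h\in\PH(\R^n,E)$, if $g(x)=g(\bar x)+h(x-\bar x)+o(\|x-\bar x\|)$. Equivalently,
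\begin{equation}\label{eq:blow}
 g^t(u):=\frac{g(\bar x+tu)-g(\bar x)}{t}\longrightarrow h(u)\quad\hbox{as $t\downarrow0$, uniformly on bounded sets.}
\end{equation}

Let $\varphi$ be a continuous mapping of a subset $D$ of $\R^n$ into $\R^k$. An \emph{essential cell} for $\varphi$ is a continuous $\sigma:I^k\to D$ such that $\varphi\circ\sigma$ has no zero on the boundary of $I^k$ and has nonzero Brouwer degree at $0$. For $k=0$ any point of $D$ counts as an essential cell. By the stability of the degree, every continuous mapping that is uniformly close enough to $\varphi$ on $\sigma(I^k)$ has a zero in this set.

\subsection{Metric regularity}

A mapping $h:A\to B$ between closed subsets of Euclidean spaces will be called \emph{regular}, with constant $\kappa>0$, if it is continuous and
$$
 \dist{x}{h^{-1}(y)}\le\kappa\|h(x)-y\|,\quad\forall x\in A,\ \forall y\in B.
$$
Regular mappings are onto, and their compositions are regular. For $h\in\PH(\R^n,\R^m)$, scaling shows that this is the usual metric regularity around the origin. Milyutin's theorem \cite{DmMiOs80,Ioff15} will be used in this form: if $h:\R^n\to\R^m$ is regular with constant $\kappa$ and $\varphi:\R^n\to\R^m$ has Lipschitz constant $\lambda<1/\kappa$, then $h+\varphi$ is regular with constant $\kappa/(1-\kappa\lambda)$.

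\begin{example}[Folds]\label{ex:fold}
If $\theta:\R^3\to\R$ is Lipschitz, then $(x',x_4)\mapsto(x',|x_4|+\theta(x'))$ is a regular mapping of $\R^4$ onto the epigraph of $\theta$. Indeed, it is the regular mapping $(x',x_4)\mapsto(x',|x_4|)$ onto a half-space, followed by a bi-Lipschitz homeomorphism.
\end{example}

A set-valued mapping $S:E\rightrightarrows\R^n$ with closed graph has the \emph{Aubin property} at $(0,v)$ if $v\in S(0)$ and, for some $\kappa,r>0$,
\begin{equation}\label{eq:aubin}
 \dist{u}{S(y')}\le\kappa\|y-y'\|,\quad\forall y,y'\in\ball{0}{r},\ \forall u\in S(y)\cap\ball{v}{r}.
\end{equation}
This is equivalent to metric regularity of $S^{-1}$ around $(v,0)$. The following consequence is standard (compare \cite[Section 4]{BJLPS99}).

\begin{lemma}[Lifting of paths]\label{lem:lift}
Assume \eqref{eq:aubin}. Let $y:[0,a]\to E$ be $1$-Lipschitz and $u_0\in S(y(0))$. If $a$, $\|y(0)\|$ and $\|u_0-v\|$ are at most $r/(2+\kappa)$, there is a $\kappa$-Lipschitz path $u$ with $u(0)=u_0$ and $u(t)\in S(y(t))$ for all $t$.
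\end{lemma}

\begin{proof}
Given a partition $(t_i)$ of $[0,a]$, choose successively $u_{i+1}\in S(y(t_{i+1}))$ with $\|u_{i+1}-u_i\|\le\kappa(t_{i+1}-t_i)$. All points involved stay in the balls of \eqref{eq:aubin}. As the mesh tends to zero, a subsequence of the polygonal interpolants converges uniformly. The limit is a lift because the graph of $S$ is closed.
\end{proof}

\begin{lemma}[Slicing]\label{lem:slice}
Let $h\in\PH(\R^n,\R^m)$ be regular, let $h(v)=0$ with $\|v\|=1$, and put $P=\{u:\langle u,v\rangle=1\}$. Then $y\mapsto P\cap h^{-1}(y)$ has the Aubin property at $(0,v)$.
\end{lemma}

\begin{proof}
Let $\kappa$ be a constant of regularity. Take $u\in P$ near $v$, $y=h(u)$, and $y'$ near $0$. By Milyutin's theorem $h-\langle\cdot,v\rangle y'$ is regular with constant $2\kappa$, so it has a zero $u'$ with $\|u'-u\|\le2\kappa\|y-y'\|$. The mapping $x\mapsto x/\langle x,v\rangle$ is Lipschitz near $v$, fixes $u$, and sends $u'$ into $P\cap h^{-1}(y')$.
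\end{proof}

\subsection{The linearized equilibrium problem}

Fix $\bar x\in\Equi$. The data of $(\VEP)$ will be subject to the following assumption.
\begin{itemize}
\item[(A)] The set $K$ is convex. The family $\{f(\cdot,z):z\in K\}$ is equicontinuous at every point near $\bar x$. There is a family $\{\Bder{f}{\bar x,z}:z\in K\}\subset\PH(\R^n,\R^m)$, equicontinuous at every point, such that
$$
 \sup_{z\in K}\|f(x,z)-f(\bar x,z)-\Bder{f}{\bar x,z}(x-\bar x)\|=o(\|x-\bar x\|).
$$
\end{itemize}
The last condition is the uniform $B$-differentiability of \cite{Uder23}. Under (A), the mapping $g(x)=f(x,\cdot)-f(\bar x,\cdot)$ is continuous from a neighbourhood of $\bar x$ into the space $\ell^\infty(K,\R^m)$ of bounded functions. Its $B$-derivative at $\bar x$ is $h(v)=\Bder{f}{\bar x,\cdot}(v)$.

Choose any closed subspace $E$ of $\ell^\infty(K,\R^m)$ that contains $g(x)$ for all $x$ near $\bar x$, and hence the values of $h$. The set
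$$
 Q=\{y\in E:\ f(\bar x,z)+y(z)\in C,\ \forall z\in K\}
$$
is closed and convex and contains $0$, and $\Equi$ coincides near $\bar x$ with $K\cap g^{-1}(Q)$. The problem is said to have \emph{codimension $k$} (relative to $E$) if the closed linear span $E_0$ of $Q$ has codimension $k$ in $E$ and $Q$ has nonempty interior in $E_0$. Thus $k$ counts the equations hidden in the condition $g(x)\in Q$. The solution mapping of the linearized problem is
\begin{equation}\label{eq:S}
 S(y)=\{v\in\Tang{\bar x}{K}:\ h(v)-y\in\Tang{0}{Q}\},\qquad y\in E.
\end{equation}
It has closed graph and involves $f$ only through $f(\bar x,\cdot)$ and $\Bder{f}{\bar x,\cdot}$.

\begin{example}\label{ex:codim}
(i) If $\inte C\ne\varnothing$ and $E=\ell^\infty(K,\R^m)$, then $k=0$.

(ii) If $\dim E<\infty$, the codimension is always defined. For the separable bifunctions $f_1(x)+f_2(z)$ and the factorable bifunctions $\alpha(z)f_1(x)$ of \cite{Uder23}, where $\alpha$ is scalar and bounded, one can take $\dim E\le m$. Then $k\le m$.

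(iii) In the factorable case, suppose that $\alpha$ takes both signs on $K$, and identify $E=\{\alpha(\cdot)y:y\in\R^m\}$ with $\R^m$. Since $C$ is pointed, $\Equi=K\cap f_1^{-1}(0)$, $Q=\{0\}$ and $k=m$.
\end{example}

\section{Tangential approximation of $\Equi$}\label{Sect:3}

The positive results depend on the next lemma. Lifts of circles were used in \cite[Proposition 4.3]{BJLPS99} to study mappings of the plane into itself. Here the domain has any dimension.

\begin{lemma}\label{lem:planar}
Let $D\subseteq\R^n$ be closed and convex, and let $\varphi:D\to\R^k$ be continuous, with $k\le2$. Suppose that some $S:\R^k\rightrightarrows\R^n$ with closed graph satisfies $S(y)\subseteq\varphi^{-1}(y)$ for all $y$ and has the Aubin property at $(0,v)$. Then, for every $\epsilon>0$, there is an essential cell for $\varphi$ in $D'=D\cap\ball{v}{\epsilon}$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Otherwise take $R>0$ small and $u_0\in S(Re_1)$ with $\|u_0-v\|\le\kappa R$. By Lemma \ref{lem:lift}, every path of length at most $3R$ starting at $Re_1$ has a lift that starts at $u_0$ and stays in $D'$. If $k=1$, a lift of the segment from $R$ to $-R$ is an essential cell.

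Let $k=2$. For $j\ge1$, let $\beta_j$ be the loop that goes radially from $Re_1$ to the circle of radius $R/(2\pi j)$ about $0$, runs $j$ times around that circle, and returns radially. Its length is at most $3R$. Let $u_j\in D'$ be the end point of a lift of $\beta_j$ from $u_0$, so that $\varphi(u_j)=Re_1$.

Since $D'$ is compact, there are $i\ne j$ with $u_i$ and $u_j$ so close that $\|\varphi-Re_1\|<R$ on the segment $[u_i,u_j]$. The lift of $\beta_i$, this segment and the reversed lift of $\beta_j$ form a loop in $D'$. Its image under $\varphi$ avoids $0$ and has winding number $i-j\ne0$. As $D'$ is convex, the loop extends to a mapping $I^2\to D'$, which is an essential cell.
\end{proof}

\begin{theorem}[Exact approximation]\label{thm:exact}
Let $\bar x$ solve $(\VEP)$, and assume that:
\begin{itemize}
\item[(i)] condition {\rm (A)} holds;
\item[(ii)] the problem has codimension $k\le2$;
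\item[(iii)] the mapping \eqref{eq:S} has the Aubin property at $(0,v)$ for every nonzero $v\in S(0)$.
\end{itemize}
Then
\begin{equation}\label{eq:exact}
 \Tang{\bar x}{\Equi}=S(0),
\end{equation}
and $\dist{\bar x+tv}{\Equi}=o(t)$ as $t\downarrow0$ for every $v\in S(0)$.
\end{theorem}

\begin{proof}
Suppose $\bar x+t_jv_j\in\Equi$, $t_j\downarrow0$ and $v_j\to v$. Then $v\in\Tang{\bar x}{K}$, and \eqref{eq:blow} gives $h(v)=\lim g^{t_j}(v_j)\in\Tang{0}{Q}$. Hence $\Tang{\bar x}{\Equi}\subseteq S(0)$, and it remains to prove the last assertion for $v\ne0$.

Write $E=E_0\oplus E_1$ with $E_1\cong\R^k$, and accordingly $h=h_0+h_1$. Interiors will be taken in $E_0$. The sets $t^{-1}\inte Q$ increase as $t\downarrow0$. Their union $O$ is an open convex cone in $E_0$ with closure $\Tang{0}{Q}$, so $O+\Tang{0}{Q}\subseteq O$.

Fix $q\in\inte Q$ and $\epsilon>0$. By (iii), for small $s>0$ there is $w\in S(sq)$ with $\|w-v\|<\epsilon$ such that $E_1\ni y\mapsto S(sq+y)$ has the Aubin property at $(0,w)$. Moreover,
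$$
 h_0(w)\in sq+\Tang{0}{Q}\subseteq O,\qquad S(sq+y)\subseteq\Tang{\bar x}{K}\cap h_1^{-1}(y).
$$
Lemma \ref{lem:planar}, applied in a small ball about $w$, gives an essential cell for $h_1$ whose image $\Sigma$ satisfies
$$
 \Sigma\subseteq\Tang{\bar x}{K}\cap\ball{v}{\epsilon},\qquad h_0(\Sigma)\subseteq O.
$$
By compactness, a fixed neighbourhood of $h_0(\Sigma)$ in $E_0$ lies in $t^{-1}Q$ for all small $t$.

Let $\pi_t$ be the metric projection onto $t^{-1}(K-\bar x)$. These mappings are $1$-Lipschitz and tend to the identity pointwise on $\Tang{\bar x}{K}$, hence uniformly on $\Sigma$. So $g^t\circ\pi_t$ is continuous on $\Sigma$ for small $t$ and tends to $h$ uniformly there. For all small $t$, its $E_1$-component therefore vanishes at some $u_t\in\Sigma$, while its $E_0$-component takes values in $t^{-1}Q$. This means that $\bar x+t\pi_t(u_t)\in\Equi$. Consequently
$$
 \limsup_{t\downarrow0}t^{-1}\dist{\bar x+tv}{\Equi}\le\epsilon,
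$$
and $\epsilon$ was arbitrary.
\end{proof}

\begin{remark}
The set $Q$ contains every $C$-valued element of $E$, and evaluation at $z$ maps $Q$ into $C-f(\bar x,z)$. Hence
\begin{align*}
 \bigcap_{z\in K}\Bder{f}{\bar x,z}^{-1}(C)\cap\Tang{\bar x}{K}&\subseteq S(0)\\
 &\subseteq\bigcap_{z\in K}\Bder{f}{\bar x,z}^{-1}\bigl(\Tang{f(\bar x,z)}{C}\bigr)\cap\Tang{\bar x}{K}.
\end{align*}
Thus \eqref{eq:exact} implies both the inner and the outer estimate of \cite{Uder23}.
\end{remark}

\begin{example}[No error bound is needed]
Let $K=[-1,1]^2$, $C=[0,+\infty)$, $\bar x=0$, $a(x)=|x_1|-|x_2|$, and
$$
 f(x,z)=z_1f_1(x),\qquad f_1(x)=\frac{a(x)^3}{a(x)^2+\|x\|^4},\quad f_1(0)=0.
$$
Since $|f_1(x)-a(x)|\le\|x\|^2/2$ and $a$ is regular, Theorem \ref{thm:exact} applies with $k=1$. The residual $\sup_{z\in K}\dist{f(x,z)}{C}=|f_1(x)|$ vanishes to third order at the nonzero points of $\Equi=K\cap a^{-1}(0)$. No multiple of it bounds $\dist{x}{\Equi}$ near $\bar x$.
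\end{example}

\section{The limits of tangential approximation}\label{Sect:4}

\subsection{A regular mapping with a removable zero}

The first construction shows that Lemma \ref{lem:planar} fails for $k=3$. Null-homotopic open mappings of the $3$-sphere onto the $2$-sphere are known in topology \cite{Saek06,Wals75}. A regular, piecewise linear version is obtained here by folding the Hopf mapping. It uses the fact, familiar from flow-spines \cite{Ishi86}, that flow lines can graze a small convex set only from outside. For $x=(x',x_4)\in\R^3\times\R$ put
$$
 \Phi(x)=(x',\,|x_4|-2\|x'\|_1).
$$

\begin{proposition}\label{pro:hopf}
There is a piecewise linear $\eta\in\PH(\R^4,\R^3)$ such that $\eta\circ\Phi$ is regular and, for $s\ge0$,
\begin{equation}\label{eq:remove}
 \eta(\Phi(x)+se_4)=0\quad\Longleftrightarrow\quad x=0\ \hbox{ and }\ s=0.
\end{equation}
\end{proposition}

\begin{proof}
Identify $y\in\R^4$ with $(a,b)=(y_1+iy_2,y_3+iy_4)\in\mathbb C^2$, so that $iy=(-y_2,y_1,-y_4,y_3)$. The cone over the Hopf fibration is
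$$
 \eta_0(y)=\|y\|^{-1}\bigl(2a\bar b,\,|a|^2-|b|^2\bigr),\qquad\eta_0(0)=0.
$$
It maps onto $\R^3$, preserves norms, is invariant under multiplication by unit complex numbers, and is a submersion off the origin. Thus $\nabla\eta_0(y)(iy)=0$. By homogeneity there is $c\ge1$ such that, for $y\ne0$ and each unit $w\in\R^3$, some $u_0$ with $\|u_0\|\le c$ satisfies $\nabla\eta_0(y)u_0=w$.

Let $A=\Phi(\R^4)=\{y:y_4+2\|y'\|_1\ge0\}$. We claim that for each $y\in A$ and each unit $w$ there is $u$ with $\|u\|\le7c$ such that, for small $t>0$,
\begin{equation}\label{eq:move}
 y+tu\in A,\qquad\eta_0(y+tu)=\eta_0(y)+tw+o(t).
\end{equation}
At an interior point take $u=u_0$. At $y=0$ take $u\in\eta_0^{-1}(w)$ with $u_4\ge0$, which is possible as $\eta_0$ is even.

At any other boundary point, $y_4=-2\|y'\|_1$ and $\|y\|\le3\|y'\|_1$. Choose $s_j\in\{\pm1\}$ with $s_jy_j=|y_j|$, and put $\xi=(2s_1,2s_2,2s_3,1)$. Then $\|\xi\|<4$, $\langle\xi,y\rangle=0$, and $A$ contains the half-space $\langle\xi,\cdot\rangle\ge0$. Furthermore,
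$$
 s_3\langle\xi,iy\rangle\ge-2|y_1|-2|y_2|+4\|y'\|_1\ge2\|y'\|_1\ge\tfrac23\|y\|.
$$
So $u=u_0+6cs_3\,iy/\|y\|$ has $\langle\xi,u\rangle\ge0$ and satisfies \eqref{eq:move}.

Given $y\in A$ and $p\in\R^3$, let $y^*$ minimize $\|\eta_0(\cdot)-p\|+\|\cdot-y\|/(8c)$ over $A$. By \eqref{eq:move}, $\eta_0(y^*)=p$, and hence $\|y^*-y\|\le8c\|\eta_0(y)-p\|$. Thus $\eta_0:A\to\R^3$ is regular, and so is $\eta_0\circ\Phi$ by Example \ref{ex:fold}.

Divide the facets of $[-1,1]^4$ into cubes of side $1/N$ and subdivide these barycentrically. Let $\eta$ agree with $\eta_0$ at the vertices and be linear on the cone over each simplex. The simplices have finitely many shapes, independent of $N$. Hence $\eta-\eta_0$ and its tangential derivatives are uniformly $O(1/N)$ on them, and Euler's identity gives the same bound for the radial derivative. So $\eta-\eta_0$ has Lipschitz constant $O(1/N)$. For large $N$, Milyutin's theorem shows that $\eta\circ\Phi$ is regular. Also $\|\eta(y)\|\ge\|y\|/2$, which gives \eqref{eq:remove}.
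\end{proof}

\subsection{Regular mappings that raise dimension}

\begin{theorem}\label{thm:raise}
Let $d\ge1$ be any integer.
\begin{itemize}
\item[(a)] There is a regular mapping of $I^3$ onto $I^d$.
\item[(b)] For every $n\ge4$ there is a regular $H\in\PH(\R^n,\R^d)$ with $H^{-1}(0)\ne\{0\}$.
\end{itemize}
\end{theorem}

Put $X=I^3$ and $Y=I^d$. Lengths in $X$ are measured by $\|\cdot\|_1$. The \emph{cost} of a path in $X\times I^j$ is the length of its $X$-component, so the last $j\ge0$ variables move for free. A continuous $G:X\times I^j\to Y$ is called \emph{$(L,\rho)$-steerable} if, whenever $y\in Y$ and $\|G(a)-y\|\le\rho$, there is a path $\zeta:I\to X\times I^j$ with $\zeta(0)=a$ and
\begin{equation}\label{eq:steer}
 \frac{\cost\zeta}{L}+\|G(\zeta(1))-y\|<\rho,\qquad\max_{t\in I}\|G(\zeta(t))-y\|<2\rho.
\end{equation}
This is a form of regularity at the single scale $\rho$. The proof alternates two steps. Free variables are added in order to reach a smaller scale, and they are then replaced by rapidly oscillating functions of $x$. It is the replacement that needs three dimensions.

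\begin{lemma}[Removing a free variable]\label{lem:remove}
If $G:X\times I^j\times I\to Y$ is $(L,\rho)$-steerable, then so is $(x,p)\mapsto G(x,p,\psi(x))$ for some continuous $\psi:X\to I$.
\end{lemma}

\begin{proof}
Let $\tau_N(s)=2\,\dist{Ns}{\mathbb Z}$, and let $\psi_N(x)$ be the median of the three numbers $\tau_N(x_1),\tau_N(x_2),\tau_N(x_3)$. We first show the following.
\begin{itemize}
\item[$(*)$] Any $x,\tilde x\in X$ are joined by a path in $X$, of length at most $\|x-\tilde x\|_1+8/N$, along which $\psi_N$ stays between $s=\psi_N(x)$ and $\tilde s=\psi_N(\tilde x)$.
\end{itemize}
Divide $X$ into cubes of side $1/(2N)$. On each such cube $U$, the mapping $x\mapsto(\tau_N(x_i))_i$ is an affine bijection onto $I^3$. Let $U(s)$ be the point sent to $(s,s,s)$. Suppose $x\in U$ and $\tilde x\in\tilde U$.

On the segment from $x$ to $U(s)$ the median equals $s$. Pass from $U(s)$ to $\tilde U(s)$ by changing one coordinate at a time. Two of the three numbers equal $s$ throughout, so the median is still $s$. Finally, go by segments to $\tilde U(\tilde s)$ and to $\tilde x$. The small cubes have diameter $3/(2N)$, so the total length is at most $\|x-\tilde x\|_1+15/(2N)$. This proves $(*)$.

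Put $\iota_N(x,p)=(x,p,\psi_N(x))$. Suppose that no $G\circ\iota_N$ is $(L,\rho)$-steerable, and let $(a_N,y_N)$ be a pair at which the definition fails. Along a subsequence, $\iota_N(a_N)\to a$ and $y_N\to y$, with $\|G(a)-y\|\le\rho$. Take $\zeta$ as in \eqref{eq:steer}. Given $\epsilon>0$, choose $0=t_0<\dots<t_q=1$ so that $\zeta$ oscillates by less than $\epsilon$ in $\|\cdot\|_1$ on each subinterval.

Put $a_N^0=a_N$. For $i\ge1$ choose $a_N^i$ with $\iota_N(a_N^i)\to\zeta(t_i)$, which is possible because $\psi_N$ maps every small cube onto $I$. On $[t_{i-1},t_i]$, join $a_N^{i-1}$ to $a_N^i$ using $(*)$ in $X$ and a segment in $I^j$. The resulting path $\zeta_N$ starts at $a_N$ and satisfies
$$
 \limsup_N\cost\zeta_N\le\cost\zeta,\qquad
 \limsup_N\max_{t\in I}\|\iota_N(\zeta_N(t))-\zeta(t)\|_1\le2\epsilon.
$$
The inequalities \eqref{eq:steer} are strict and $G$ is uniformly continuous. For small $\epsilon$ and large $N$ they therefore hold for $G\circ\iota_N$, $\zeta_N$ and $y_N$, a contradiction.
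\end{proof}

One consequence of the definition will be used twice. Let $W:X\to Y$ be $(L,\rho)$-steerable, and let $y\in Y$ satisfy $\|W(x)-y\|\ge\rho$. Apply \eqref{eq:steer} to the point of the segment $[W(x),y]$ at distance $\rho$ from $W(x)$. This gives a path $\gamma$ from $x$ with
\begin{equation}\label{eq:gain}
 \frac{\len\gamma}{L}+\|W(\gamma(1))-y\|<\|W(x)-y\|,\qquad{\rm diam}\,W(\gamma(I))\le4\rho.
\end{equation}

\begin{lemma}[Passing to a smaller scale]\label{lem:refine}
Let $W:X\to Y$ be $(L,\rho)$-steerable and $L'>L$. Then there are $\rho'\in(0,\rho/2]$ and an $(L',\rho')$-steerable $W':X\to Y$ with $\|W'(x)-W(x)\|\le25\rho$ for all $x\in X$.
\end{lemma}

\begin{proof}
For a rectifiable path $\gamma:I\to X$ and $y\in Y$, put $\Delta(\gamma)={\rm diam}\,W(\gamma(I))$ and
\begin{gather*}
 J(\gamma,y)=\frac{\len\gamma}{L}+2\max\{\Delta(\gamma)-4\rho,0\}+\|W(\gamma(1))-y\|,\\
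 V(x,y)=\min\{J(\gamma,y):\ \gamma(0)=x\}.
\end{gather*}
The minimum exists by the Arzel\`a--Ascoli theorem and the lower semicontinuity of length. The function $V$ is $1$-Lipschitz in $y$. It is jointly continuous, since prefixing a short segment to $\gamma$ increases $J$ by a uniformly small amount. The constant path gives $V(x,y)\le\|W(x)-y\|$.

\emph{Step 1: a continuous retraction.} Let $\gamma$ be a minimizer for $(x,y)$. Then
\begin{equation}\label{eq:delta}
 0\le\|W(x)-y\|-V(x,y)\le\|W(x)-y\|-\|W(\gamma(1))-y\|\le\Delta(\gamma).
\end{equation}
So the first two terms of $J(\gamma,y)$ add up to at most $\Delta(\gamma)$. It follows that $\Delta(\gamma)\le8\rho$ and $J(\gamma,W(x))\le16\rho$. Define
$$
 R(x)=\{y\in Y:\ V(x,y)\le17\rho\}.
$$
By \eqref{eq:delta}, $W(x)\in R(x)\subseteq\ball{W(x)}{25\rho}$. Since $J(\gamma,\cdot)$ is convex,
\begin{equation}\label{eq:star}
 V\bigl(x,(1-s)W(x)+sy\bigr)<17\rho,\quad\forall y\in R(x),\ \forall s\in[0,1).
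\end{equation}
For $p\in Y$, let $s(x,p)$ be the largest $s\in I$ with $(1-s)W(x)+sp\in R(x)$, and let $G(x,p)$ be the corresponding point. The function $s(x,p)$ is upper semicontinuous by the continuity of $V$, and lower semicontinuous by that continuity and \eqref{eq:star}. Hence $G:X\times Y\to Y$ is continuous. Note that $G(x,\cdot)$ is the identity on $R(x)$ and is constant on each segment $[G(x,p),p]$.

\emph{Step 2: minimizers are not short.} On the compact set where $\|W(x)-y\|\ge\rho$, the continuous function $\|W(x)-y\|-V(x,y)$ is positive by \eqref{eq:gain}. By \eqref{eq:delta}, $\Delta(\gamma)$ is then bounded away from zero over all minimizers for such pairs. As $W$ is uniformly continuous, all these minimizers have length at least some $\lambda>0$. Put $\rho'=\min\{\rho/2,\lambda/L\}$.

\emph{Step 3: $G$ is $(L',\rho')$-steerable.} Let $y_0=G(x,p)$ and let $y\in Y$ satisfy $\|y-y_0\|\le\rho'$. The required path has three parts.

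First slide $p$ to $y_0$, keeping $x$ fixed. Along this segment $G=y_0$.

Next keep the second variable at $y_0$ and move $x$ to a point $\tilde x$ with
\begin{equation}\label{eq:room}
 V(\tilde x,y_0)\le17\rho-\rho'.
\end{equation}
If $\|W(x)-y_0\|<\rho$, then $\tilde x=x$ will do. Otherwise follow a minimizer for $(x,y_0)$ for the length $L\rho'\le\lambda$. After length $\ell$, the remaining part of the minimizer shows that $V(\cdot,y_0)\le17\rho-\ell/L$. So $G=y_0$ along the way, and \eqref{eq:room} holds at the end.

Finally slide the second variable from $y_0$ to $y$. By \eqref{eq:room} this segment lies in $R(\tilde x)$, where $G(\tilde x,\cdot)$ is the identity.

The whole path has cost at most $L\rho'<L'\rho'$. Along it $\|G-y\|\le\rho'$, and at its end $G=y$. This proves the claim of Step 3.

Now apply Lemma \ref{lem:remove} $d$ times. The result is an $(L',\rho')$-steerable mapping of the form $W'(x)=G(x,p(x))$, and $W'(x)\in R(x)\subseteq\ball{W(x)}{25\rho}$.
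\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:raise}]
(a) A constant mapping $W_0:X\to Y$ is $(1,\rho_0)$-steerable when $\rho_0>\sqrt d$. Lemma \ref{lem:refine} yields $(2-2^{-j},\rho_j)$-steerable mappings $W_j$ with $\rho_{j+1}\le\rho_j/2$ and $\|W_{j+1}-W_j\|\le25\rho_j$ on $X$. They converge uniformly to a continuous $W:X\to Y$.

Given $x\in X$ and $y\in Y$, let $x_j$ minimize $\|W_j(\cdot)-y\|+\frac12\|\cdot-x\|_1$ over $X$. Then $\|x_j-x\|_1\le2\|W_j(x)-y\|$. Also $\|W_j(x_j)-y\|<\rho_j$, since otherwise \eqref{eq:gain} would contradict minimality. A cluster point $x^*$ of $(x_j)$ satisfies $W(x^*)=y$ and $\|x^*-x\|_1\le2\|W(x)-y\|$.

(b) After affine changes of variables, $W$ is a regular mapping of $[-1,1]^3$ onto $[-1,1]^d$. Let $\kappa$ be its constant for the maximum norms. On the epigraph $\Gamma=\{(tx,t):x\in[-1,1]^3,\ t\ge0\}$ of $\|\cdot\|_\infty$, put $H_0(tx,t)=tW(x)$. This mapping is continuous and positively homogeneous.

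Let $y\in\R^d$, suppose $\delta=\|y-tW(x)\|_\infty>0$, and put $\tilde t=t+\delta$. Then $\|y\|_\infty\le\tilde t$ and $\|y-\tilde tW(x)\|_\infty\le2\delta$. So there is $\tilde x$ with $\tilde tW(\tilde x)=y$ and $\tilde t\|\tilde x-x\|_\infty\le2\kappa\delta$. It follows that
$$
 \|(\tilde t\tilde x,\tilde t)-(tx,t)\|_\infty\le(2\kappa+1)\delta.
$$
Thus $H_0:\Gamma\to\R^d$ is regular. It vanishes at a nonzero point because $W$ has a zero. To obtain $H$, compose the projection $\R^n\to\R^4$, the fold of $\R^4$ onto $\Gamma$ from Example \ref{ex:fold}, and $H_0$.
\end{proof}

\begin{remark}
Let $n\ge4$, and take a regular $F\in\PH(\R^n,\R^{m\times n})$. For a matrix $A$, consider the strong vector variational inequality with $K=\R^n$ and $f(x,z)=(F(x)-A)(z-x)$. It amounts to $F(x)=A$, a system of $mn$ equations in $n$ unknowns. Its solution set is nevertheless nonempty for every $A$, and is Lipschitz in $A$ for the Hausdorff distance.
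\end{remark}

\subsection{The exact range of the Lyusternik--Graves theorem}

Let $\mathscr G(n,m)$ be the class of continuous $g:\R^n\to\R^m$ with $g(0)=0$ that have a regular $B$-derivative $h$ at $0$. The conclusions of Lyusternik and Graves read as follows:
\begin{itemize}
\item[(L)] $\Tang{0}{g^{-1}(0)}=h^{-1}(0)$;
\item[(G)] there is $c>0$ such that $\ball{0}{t}\subseteq g(\ball{0}{ct})$ for all small $t>0$.
\end{itemize}

\begin{theorem}[Classification]\label{thm:main}
Let $n,m\ge1$.
\begin{itemize}
\item[(a)] Property {\rm (L)} holds throughout $\mathscr G(n,m)$ if and only if $m\le2$ or $n\le3$. Property {\rm (G)} does so if and only if $m\le3$ or $n\le3$.
\item[(b)] Property {\rm (L)} holds for all $g\in\mathscr G(n,m)$ with piecewise linear derivative if and only if $m\le2$ or $n\le m+1$. Property {\rm (G)} does so if and only if $m\le3$ or $n\le m$.
\item[(c)] Whenever {\rm (L)} fails in {\rm (a)} or {\rm (b)}, there is a regular derivative $h$ of the corresponding kind, with $h^{-1}(0)\ne\{0\}$, such that every closed set $M$ with $0\in M\subseteq h^{-1}(0)$ is the zero set of a continuous mapping $g(x)=h(x)+O(\|x\|^2)$.
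\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: essential cells.} Let $h\in\PH(\R^n,\R^m)$ be regular. Suppose that $m\le2$, or $n\le3$, or $h$ is piecewise linear and $n\le m+1$. We claim that every neighbourhood of every nonzero $v\in h^{-1}(0)$ contains an essential cell for $h$. One may assume $\|v\|=1$. For $m\le2$ this is Lemma \ref{lem:planar} with $S=h^{-1}$, so let $m\ge3$.

If $n\le3$, no such $v$ exists. Otherwise the hyperplane $P$ of Lemma \ref{lem:slice}, of dimension at most two, would contain points $u_s$ with $h(u_s)=se_3$ for all small $s$, where $u_s\to v$ as $s\to0$. Take three short segments issuing from $se_3$ in the directions $e_1,-e_1,e_2$, and lift them into $P$ from $u_s$ by Lemma \ref{lem:lift}. The lifts are arcs that meet only at $u_s$, so they form a simple triod, on which $\langle h,e_3\rangle=s$. This contradicts Moore's theorem \cite{Moor28} that a family of pairwise disjoint triods in the plane is countable.

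Now let $h$ be piecewise linear and $n\le m+1$. For small $w\in v^\perp$ one has $h(v+w)=\varphi(w)$, where $\varphi:v^\perp\to\R^m$ is piecewise linear. By Lemma \ref{lem:slice} and homogeneity, $\varphi$ is open and onto. The rest is the usual coherent orientation argument (see \cite{Scho12}). Openness forces $n-1=m$ and makes the linear pieces on full-dimensional cones invertible, so $\varphi^{-1}(0)=\{0\}$. Two pieces that share a facet have determinants of the same sign, since otherwise $\varphi$ would fold along that facet and not be open. Hence all the signs agree. The degree of $\varphi$ on any cube centred at $0$, computed at a small generic value, is therefore nonzero. This proves the claim.

\emph{Step 2: property {\rm (L)}.} The inclusion $\subseteq$ always follows from \eqref{eq:blow}. In the cases of Step 1, $g^t$ has a zero in each of the cells found there for all small $t$. This gives the reverse inclusion.

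\emph{Step 3: property {\rm (G)}.} Suppose that $m\le3$, or $n\le3$, or $h$ is piecewise linear and $n\le m$. Fix a unit vector $e\in\R^m$, choose $v$ with $h(v)=e$, and let $\pi$ be the orthogonal projection onto $e^\perp$. Step 1 applies to the regular mapping $\pi\circ h$ at its zero $v\ne0$. So $\pi\circ h$ has an essential cell $\sigma$ with $\frac12<\langle h\circ\sigma,e\rangle<2$. On $[\frac12,2]\times I^{m-1}$ consider
$$
 (\lambda,b)\longmapsto h(\lambda\sigma(b))-e=\bigl(\lambda\langle h(\sigma(b)),e\rangle-1\bigr)e+\lambda\,\pi h(\sigma(b)).
$$
The linear homotopy from this mapping to $(\lambda-1)e+\pi h(\sigma(b))$ has no zero on the boundary, and the latter mapping has nonzero degree. Thus $h-e$ has an essential cell. On that cell $g^t$ takes every value near $e$, for all small $t$. By compactness of the unit sphere, there is $c>0$ such that $g^t(\ball{0}{c})$ contains this sphere for all small $t$. This gives (G).

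\emph{Step 4: counterexamples.} Let $m\ge3$, and take a regular, positively homogeneous mapping
$$
 H=(H_1,H_2):\R^n\to\R^4\times\R^{m-3}.
$$
For (a), where $n\ge4$, use Theorem \ref{thm:raise}(b). For (b), where $n\ge m+1$, use a linear surjection. By Proposition \ref{pro:hopf}, the mapping $h=(\eta\circ\Phi\circ H_1,H_2)$ is regular and $h^{-1}(0)=H^{-1}(0)$. In case (b) it is piecewise linear. For a closed set $M$ with $0\in M\subseteq h^{-1}(0)$, put
\begin{equation}\label{eq:counter}
 g(x)=\Bigl(\eta\bigl(\Phi(H_1(x))+\dist{x}{M}^2e_4\bigr),\ H_2(x)\Bigr).
\end{equation}
As $\eta$ is Lipschitz, $g(x)=h(x)+O(\|x\|^2)$, so $g\in\mathscr G(n,m)$. By \eqref{eq:remove}, $g^{-1}(0)=M$.

The set $H^{-1}(0)$ is nontrivial in case (a), and also in case (b) if $n\ge m+2$. This proves (c), and the choice $M=\{0\}$ violates (L). For the same choice, the first block of $g$ vanishes only at $x=0$. If $m\ge4$, the range of $g$ therefore misses all points $(0,w)$ with $0\ne w\in\R^{m-3}$, and (G) fails.
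\end{proof}

\begin{example}[Hypothesis (ii) of Theorem \ref{thm:exact} is sharp]\label{ex:sharp}
Let $k\ge3$, $m=k$ and $n=k+2$. Let $f_1$ be the mapping \eqref{eq:counter} with $H$ linear and $M=\{0\}$. It is a continuous selection of finitely many polynomial mappings of degree at most two. Put $K=[-1,1]^n$, $C=\R^m_+$, $f(x,z)=z_1f_1(x)$ and $\bar x=0$. Condition (A) holds. By Example \ref{ex:codim}(iii), the codimension is $k$ and $S=h^{-1}$, so hypothesis (iii) holds too. The set $S(0)$ is a line, and both cones of \cite{Uder23} equal this line. Yet $\Equi=\{0\}$.
\end{example}

\begin{remark}
Lipschitz derivatives form an intermediate class. Lipschitz mappings do not raise Hausdorff dimension, so by Lemma \ref{lem:slice} a regular Lipschitz derivative has no nonzero zero when $n=m$, and none exists when $n<m$. For this class the results above therefore decide all cases except (L) with $n=m+1\ge4$ and (G) with $n=m\ge4$. These two cases are not treated here.
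\end{remark}

\section{Applications to constrained optimization}\label{Sect:5}

Consider the program
$$
 \hbox{minimize } \vartheta(x)\ \hbox{ over } x\in\Equi, \leqno(\MPVEC)
$$
where $\vartheta:\R^n\to\R$ is Lipschitz near $\bar x\in\Equi$. Write
$$
 {\rm D}^-\vartheta(\bar x;v)=\liminf_{t\downarrow0}\frac{\vartheta(\bar x+tv)-\vartheta(\bar x)}{t}.
$$
Call $\bar x$ a sharp local solution if, for some $c>0$,
\begin{equation}\label{eq:sharp}
 \vartheta(x)\ge\vartheta(\bar x)+c\|x-\bar x\|\quad\hbox{for all $x\in\Equi$ near $\bar x$.}
\end{equation}
In \cite{Uder23} the necessary and the sufficient conditions involve different cones. Theorem \ref{thm:exact} allows one cone and one derivative to serve for both.

\begin{theorem}[Optimality conditions]\label{thm:opt}
Under the hypotheses of Theorem \ref{thm:exact}:
\begin{itemize}
\item[(a)] if $\bar x$ is a local solution of $(\MPVEC)$, then ${\rm D}^-\vartheta(\bar x;v)\ge0$ for all $v\in S(0)$;
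\item[(b)] $\bar x$ is a sharp local solution if and only if ${\rm D}^-\vartheta(\bar x;v)>0$ for all nonzero $v\in S(0)$.
\end{itemize}
Both assertions fail in every codimension $k\ge3$, even for linear $\vartheta$.
\end{theorem}

\begin{proof}
For $v\in S(0)$, Theorem \ref{thm:exact} provides points $\bar x+tv+o(t)\in\Equi$ for all small $t>0$. If \eqref{eq:sharp} holds with some $c\ge0$, Lipschitz continuity gives ${\rm D}^-\vartheta(\bar x;v)\ge c\|v\|$. This proves (a) and the necessity in (b).

If $\bar x$ is not a sharp local solution, there are $x_j\in\Equi\setminus\{\bar x\}$ tending to $\bar x$ with $\vartheta(x_j)<\vartheta(\bar x)+\|x_j-\bar x\|/j$. A cluster point $v$ of $(x_j-\bar x)/\|x_j-\bar x\|$ is a unit vector in $S(0)$ with ${\rm D}^-\vartheta(\bar x;v)\le0$. This proves the sufficiency.

Finally, in Example \ref{ex:sharp} take a nonzero $v\in S(0)$ and $\vartheta(x)=-\langle v,x\rangle$. The only feasible point $0$ is a sharp solution, whereas ${\rm D}^-\vartheta(0;v)<0$.
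\end{proof}

\begin{thebibliography}{99}

\bibitem{BJLPS99} S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, \emph{Affine approximation of Lipschitz functions and nonlinear quotients}, Geom. Funct. Anal. 9 (1999), 1092--1127.

\bibitem{CiFaKr19} R. Cibulka, M. Fabian and A.Y. Kruger, \emph{On semiregularity of mappings}, J. Math. Anal. Appl. 473 (2019), 811--836.

\bibitem{DemRub95} V.F. Demyanov and A.M. Rubinov, \emph{Constructive Nonsmooth Analysis}, Peter Lang, Frankfurt am Main, 1995.

\bibitem{DmMiOs80} A.V. Dmitruk, A.A. Milyutin and N.P. Osmolovskii, \emph{Lyusternik's theorem and the theory of extrema}, Russian Math. Surveys 35 (1980), no. 6, 11--51.

\bibitem{Dolg20} M.V. Dolgopolik, \emph{Metric regularity of quasidifferentiable mappings and optimality conditions for nonsmooth mathematical programming problems}, arXiv:1812.11567.

\bibitem{Halk74} H. Halkin, \emph{Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control 12 (1974), 229--236.

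\bibitem{Ioff15} A.D. Ioffe, \emph{Metric regularity. Theory and applications -- a survey}, arXiv:1505.07920.

\bibitem{Ishi86} I. Ishii, \emph{Flows and spines}, Tokyo J. Math. 9 (1986), 505--525.

\bibitem{Keld57} L.V. Keldysh, \emph{Transformation of a monotone irreducible mapping into a monotone-open one, and monotone-open mappings of the cube which raise the dimension}, Mat. Sb. 43(85) (1957), 187--226.

\bibitem{Moor28} R.L. Moore, \emph{Concerning triods in the plane and the junction points of plane continua}, Proc. Nat. Acad. Sci. U.S.A. 14 (1928), 85--88.

\bibitem{PanRal96} J.-S. Pang and D. Ralph, \emph{Piecewise smoothness, local invertibility, and parametric analysis of normal maps}, Math. Oper. Res. 21 (1996), 401--426.

\bibitem{Robi91} S.M. Robinson, \emph{An implicit-function theorem for a class of nonsmooth functions}, Math. Oper. Res. 16 (1991), 292--309.

\bibitem{Roub26} T. Roubal, \emph{Anisotropic higher-order semiregularity of degenerate generalized equations}, arXiv:2607.29114.

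\bibitem{Saek06} O. Saeki, \emph{Elimination of definite fold}, Kyushu J. Math. 60 (2006), 363--382.

\bibitem{Scho12} S. Scholtes, \emph{Introduction to Piecewise Differentiable Equations}, Springer, New York, 2012.

\bibitem{Uder23} A. Uderzo, \emph{First-order approximation of strong vector equilibria with application to nondifferentiable constrained optimization}, arXiv:2301.11071.

\bibitem{Wals75} J.J. Walsh, \emph{Monotone and open mappings on manifolds. I}, Trans. Amer. Math. Soc. 209 (1975), 419--432.

\bibitem{Wils73} D.C. Wilson, \emph{Open mappings on manifolds and a counterexample to the Whyburn conjecture}, Duke Math. J. 40 (1973), 705--716.

\end{thebibliography}

\end{document}
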